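# On the Overflow Probability of Efficient CSMA Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**

CSMA algorithms with concave link weights $f(q)=\log(1+q)/g(q)$, where $f$ and $g$ increase to infinity, can approach the capacity of any conflict graph, and simulations favor taking $g$ as slow as possible. We ask how $g$ affects the steady-state probability that the longest queue reaches a large level $b$. The algorithm of Ghaderi and Srikant keeps every weight above a fixed fraction of the largest one. We show that its overflow probability is $\exp(-b^{1-\Theta(1/g(b))})$, on every conflict graph with an edge and for all positive Bernoulli arrival rates in the region where they prove stability. Thus the tail is never exponential, and a weight function of larger order gives a heavier tail. If the lower bound on the weights is removed, the tail is exponential if and only if a deterministic fluid model of worst-case maximal scheduling is stable, a condition that does not involve $f$. On a square torus with side divisible by ten and equal arrival rates, this threshold lies at 40% of capacity, and just above it the overflow probability is $\exp(-b^{1-(1+o(1))/g(b)})$.

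## I. INTRODUCTION

Wireless links that interfere with each other cannot be active together, so a medium access protocol has to choose the transmitting links in every slot. Maximum Weight Scheduling (MWS) [2] stabilizes all arrival rates in the capacity region, at the price of solving a hard optimization problem in each slot. CSMA algorithms replace this optimization by Glauber dynamics on the set of schedules, and with adaptive link weights they attain the same throughput [3], [4], [5].

Rajagopalan, Shah, and Shin [5] used weights of order $\log\log q$, where $q$ is the queue length. Ghaderi and Srikant [1] allowed weights $\log(1+q)/g(q)$ with $g$ growing arbitrarily slowly. They keep every weight above a fixed fraction of the largest one, and we call this lower bound the *floor*. A similar class of weights, with a different floor, appears in [6]. In the simulations of [1], weights close to $\log q$ give much shorter average queues than $\log\log q$.

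Much of the later work on delay also concerns averages. Upper bounds at low load are given in [7], and the lower bounds of [8] again favor faster weight functions. Buffers, however, are dimensioned by the tail of the queue length. Under MWS this tail is exponential, by the drift bound of Hajek [10], and exponential decay rates have been studied for several centralized and distributed policies [11], [12]. Since CSMA imitates MWS when queues are long, one might expect it to have an exponential tail as well. We know of no earlier estimate of the tail for the algorithms of [1], [5], [6] on general conflict graphs.

In this paper we show that this expectation is wrong, and that $g$ measures by how much. A link of weight $w$ releases the channel with probability about $e^{-w}$ per slot. An inefficient schedule therefore survives for $b$ slots with probability about $\exp(-be^{-w})$, which is much more likely than a comparable burst of arrivals. The closest earlier work is that of Ghaderi, Borst, and Whiting [9]. They show that, for far more aggressive weights, such lock-in is the typical behavior and can cause instability. For the weights considered here it is rare, but it determines the tail.

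With the floor, we obtain upper and lower bounds of the form $\exp(-b^{1-\Theta(1/g(b))})$. Without the floor, we characterize the arrival rates for which the tail is exponential. We find the exact constant in the exponent for complete graphs with the floor, and for a class of regular graphs just above their threshold without it.

Section II sets up the model, Section III states the results, and Section IV proves them. Section V gives examples, including the network simulated in [1], and Section VI concludes.

## II. Model of Wireless Network

The network is a conflict graph $G(V,E)$ with $N$ links and at least one edge. Let $\mathcal N[i]$ consist of link $i$ and its neighbors, and let $\mathcal N[I]=\bigcup_{i\in I}\mathcal N[i]$. A *schedule* is an independent set of $G$, identified with its indicator vector, and $\mathcal M$ is the set of schedules.

The arrivals $A_i(t)$ are independent Bernoulli variables with means $\lambda_i>0$. If $X(t)$ is the schedule in slot $t$, then

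$$q_i(t)=(q_i(t-1)-X_i(t))^++A_i(t).$$

The capacity region is $\Lambda=\{\lambda\ge 0:\lambda<\mu\text{ for some }\mu\in \mathrm{Co}(\mathcal M)\}$, where vector inequalities are componentwise. We write $\|\cdot\|$ for the maximum norm and $|\lambda|=\sum_i\lambda_i$.

## III. Main Results

### A. Algorithm

Throughout, $f$ is concave, increasing, and unbounded, with $f(0)=0$. The function $g(x)=\log(1+x)/f(x)$ is nondecreasing for large $x$ and tends to infinity. Examples are $\log\log(e+x)$ and $\log(1+x)/\log(e+\log(1+x))$. For a fixed $0\le\eta<1/N$, the weight of link $i$ is

$$w_i(q)=\max\{f(q_i),\ \eta f(\|q\|)\}.$$

The algorithm analyzed in [1] has $\eta=\epsilon/2N$ and is shown there to be stable on $(1-\epsilon)\Lambda$. The choice $\eta=0$ is the local rule suggested there for practical use.

In slot $t$, a decision schedule $m(t)\in\mathcal M$ is drawn from a fixed law that gives each singleton probability at least $\alpha>0$. Each link also draws a coin $U_i(t)$, uniform on $[0,1]$. All decision schedules, coins, and arrivals are independent. Put $p(w)=e^w/(1+e^w)$.

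(i) A link $i\in m(t)$ is active in slot $t$ if and only if none of its neighbors was active in slot $t-1$ and $U_i(t)\le p(w_i(q(t-1)))$.

(ii) Every other link keeps its state.

This covers both the basic and the distributed algorithm of [1]. The pair $(q(t),X(t))$ is a Markov chain. Its *empty state* $o$ has no packets and no active links.

### B. Decay of the overflow probability

When the chain is positive recurrent, let $\pi$ be its stationary law and $\Psi(b)=\pi(\|q\|\ge b)$. Define $\kappa(b)$ by

$$\Psi(b)=\exp\left(-b\,e^{-\kappa(b)f(b)}\right),$$

and let $\underline\kappa$ and $\overline\kappa$ be its lower and upper limits as $b\to\infty$. If $\kappa(b)\to\kappa$, then $\Psi(b)=\exp(-b^{1-(\kappa+o(1))/g(b)})$. The tail is heavier than every exponential whenever $\underline\kappa>0$.

**Theorem 1.** *Let $\lambda\in(1-\eta N)\Lambda$. Then the chain is positive recurrent and*

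$$\eta\le\underline\kappa\le\overline\kappa\le|\lambda|+\eta N.$$

*In particular, $\Psi(b)=\exp(-b^{1-\Theta(1/g(b))})$ if $\eta>0$. If $\eta>0$ and $G$ is complete, then $\kappa(b)\to\eta$.*

Positive recurrence for $\eta=0$ was anticipated in [9, Sec. III]. We need it to define $\Psi$, and it comes from the same drift estimate as the upper bound.

The floor is not the only source of heavy tails. Call a schedule *$k$-blocking* if every link outside it has at least $k$ neighbors in it. The $1$-blocking schedules are the maximal ones.

**Theorem 2.** *Let $\lambda\in(1-\eta N)\Lambda$, where $\eta=0$ is allowed, and let $k\ge1$. If $\lambda>\mu$ for some convex combination $\mu$ of $k$-blocking schedules, then $\underline\kappa\ge k$.*

For $k=1$, this hypothesis is a form of the failure of local pooling [13]. Together, the two theorems show that a weight function of larger order has the heavier tail.

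**Corollary 1.** *Let $\lambda\in(1-\eta N)\Lambda$, and suppose that $\eta>0$ or that the hypothesis of Theorem 2 holds. If $f_1=o(f_2)$, then the corresponding overflow probabilities satisfy $\log\Psi_2(b)/\log\Psi_1(b)\to0$.*

### C. When the tail is exponential

For a nonempty schedule $I$, let $d^I_i$ equal $\lambda_i-1$ on $I$, $\lambda_i$ on $\mathcal N[I]\setminus I$, and $0$ elsewhere. A *path* is a finite sequence of points of $\mathbb R_+^N$ in which each step $z\to z'$ is of one of two kinds.

1) A *service step* has $z'=z+\tau d^I$, where $\tau>0$ and $z$ vanishes outside $\mathcal N[I]$. Its duration is $\tau$ and its cost is $0$.

2) A *jump* is arbitrary. Its duration is $0$ and its cost is $\|z'-z\|$.

Since $z'\geq0$, a service step uses a schedule that is maximal among the backlogged links. Links that are neither backlogged nor blocked stay empty. We say that $\lambda$ is *maximal-stable* if there is a constant $C_0$ such that every path from the origin has total duration at most $C_0$ times its total cost. In words, every maximal scheduler in this fluid model clears disturbances in a time proportional to their size.

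**Theorem 3.** *Let $\eta=0$ and $\lambda\in\Lambda$. The following are equivalent.*

*(a) $\Psi(b)\le e^{-cb}$ for some $c>0$ and all large $b$.*

*(b) The return time to the empty state has a finite exponential moment.*

*(c) $\lambda$ is maximal-stable.*

Condition (c) involves neither $f$ nor the law of the decision schedules. For some graphs it gives an explicit threshold, at which $\kappa$ jumps from $0$ to $1$.

**Theorem 4.** *Let $G$ be triangle-free and $\Delta$-regular with $\Delta\ge2$, and suppose that $V$ can be partitioned into $\Delta+1$ maximal schedules. Let $\eta=0$, and let $\lambda\in\Lambda$ have all coordinates equal to $\beta/(\Delta+1)$.*

*(i) If $\beta<1$, the tail is exponential.*

*(ii) If $\beta>1$, then $1\le\underline\kappa\le\overline\kappa\le|\lambda|$.*

*(iii) If $1<\beta<1+\frac1{8N}$, then $\Psi(b)=\exp(-b^{1-(1+o(1))/g(b)})$.*

## IV. Proof of the Main Results

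Below, $c$ and $C$ are positive constants that may change from line to line. They may depend on the network, the algorithm, and parameters already fixed.

### A. Preliminaries

We have $f(x)=o(\log x)$, and concavity gives $|f(x)-f(y)|\le f(|x-y|)$. For large $x\le y$, monotonicity of $g$ gives $f(y)\le f(x)+\log(y/x)/g(x)$. Hence

$$f(2b)-f(b)\to0,\qquad f(b')/f(b)\to1\ \text{ whenever } b'=b^{1+o(1)}. \tag{1}$$

A union bound for the stationary chain shows that

$$\Psi(b)\ge\frac{\pi(o)}{t+1}\,\mathbb P_o\Big(\max_{s\le t}\|q(s)\|\ge b\Big). \tag{2}$$

We will construct overflow events from the next two lemmas, which are proved in Appendix A. The first also shows that the chain is irreducible.

**Lemma 1.** *From a state $(q,x)$, the chain reaches any state $(q',x')$ within $C(1+\|q-q'\|)$ slots with probability at least*

$$\exp\big(-C[1+\|q-q'\|+f(\|q\|)+f(\|q'\|)]\big).$$

**Lemma 2.** *Let $X(0)=I$, and suppose that each link of $\mathcal N[I]\setminus I$ has at least $k\geq1$ neighbors in $I$. Let $w_0\ge N+1$ and $t\ge 1$. There is an event $H$, determined by the decision schedules and the coins of the links in $I$, such that*

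$$\mathbb P(H\mid m(1),\dots,m(t))\ge\exp(-Cte^{-kw_0}).$$

*On $H$, up to slot $t$ and for as long as the weights on $I$ are at least $w_0$, all links of $\mathcal N[I]\setminus I$ are silent. If $k=1$, all links of $I$ are also active during that time.*

### B. A key lemma

The adiabatic arguments of [1], [5] compare the law of the schedule with a Gibbs law after a mixing time. We need a bound that holds on shorter time scales and allows the weights to depend on past schedules. The notion of drop used here comes from simulated annealing [15], and the proof uses flow balance across cuts, in the spirit of [16].

A *route* is a sequence of schedules in which consecutive terms differ in one link. For a weight vector $w$, the *drop* of a route starting at $x$ is the maximum of $w\cdot x-w\cdot z$ over its terms $z$.

**Lemma 3.** *Fix an initial state, a vector $w\in\mathbb R_+^N$, and $T\ge1$. Suppose that $\|w(q(t))-w\|\le\omega$ almost surely for all $t\le T$. Let*

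$$\nu(x)=\frac1T\sum_{t=1}^T\mathbb P(X(t)=x).$$

*If there is a route from $x$ to $y$ with drop at most $D$, then*

$$\nu(x)\le e^{C(1+\omega)}\max\left\{e^{w\cdot x-w\cdot y},\ e^D/T\right\},$$

*where $C$ depends only on $N$ and $\alpha$.*

The proof is in Appendix B.

### C. Upper bounds on the overflow probability

For $a\in[0,1]^N$ with $\|a\|=1$, put $\tilde a_i=\max\{a_i,\eta\}$. Given $\kappa>0$, say that $x$ is *$\kappa$-trapped at $a$* if, for the weights $\tilde a$, no route with drop less than $\kappa$ leads from $x$ to a schedule of strictly larger weight.

A *$\kappa$-certificate* is a continuous nondecreasing function $\phi$ on $[0,\infty)$, with $\phi(0)=0$ and $\phi(1)=1$, such that

$$\sum_i\phi(a_i)(x_i-\lambda_i)>0\quad\text{whenever $x$ is $\kappa$-trapped at $a$.} \tag{3}$$

Given a certificate, define

$$T(b)=\lceil e^{\kappa f(b)}\rceil,\qquad L_b(q)=\sum_i\sum_{n=1}^{q_i}\phi\!\left(\frac{f(n)}{f(b)}\right).$$

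**Lemma 4.** *Let $\phi$ be a $\kappa$-certificate. There is $\gamma\in(0,1]$ such that, for all large $b$ and all initial states with $b/(6N)\le\|q(0)\|\le6Nb$,*

$$\mathbb E\big[L_b(q(T(b)))-L_b(q(0))\big]\le-\gamma T(b).$$

*Proof:* The trapped pairs $(a,x)$ form a compact set, so the sum in (3) is at least $2\gamma$ on it for some $\gamma\in(0,1]$. Suppose that the conclusion fails along a sequence of initial states with $b\to\infty$. Pass to a subsequence on which $f(q_i(0))/f(b)\to a_i$ for all $i$. By (1), $\|a\|=1$.

Write $T=T(b)$. Since $\log(1+T)=O(f(b))$ and $g(T)\to\infty$, we have $f(T)=o(f(b))$. A queue moves by at most one per slot, so

$$f(q_i(t))/f(b)=a_i+o(1) \tag{4}$$

uniformly over $t\le T$ and over sample paths. Lemma 3 therefore applies with $w=f(b)\tilde a$ and $\omega=o(f(b))$. If $x$ is not $\kappa$-trapped at $a$, both terms in its maximum are at most $e^{-cf(b)}$ for a suitable route, so $\nu(x)\to0$.

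If $a_i>0$, then (4) shows that queue $i$ is nonempty throughout the window. If $a_i=0$, then $\phi(a_i)=0$. The increment of $L_b$ in slot $t$ is thus $\sum_i\phi(a_i)(A_i(t)-X_i(t))+o(1)$. Averaging gives

$$\frac1T\,\mathbb E[L_b(q(T))-L_b(q(0))]=-\sum_x\nu(x)\sum_i\phi(a_i)(x_i-\lambda_i)+o(1)\le-2\gamma+o(1),$$

a contradiction. ■

**Lemma 5.** *If the chain is positive recurrent and a $\kappa$-certificate exists, then $\overline\kappa\le\kappa$.*

*Proof:* Condition (3) involves $\phi$ only on $[0,1]$, so we may take $\phi=1$ on $[1,\infty)$. Then $L_b(q)\le N\|q\|$, and $L_b$ changes by at most $N$ per slot. For large $b$, the terms of $L_b$ with $n\ge b/2$ are at least $2/3$. Hence $L_b(q)\ge\|q\|/3$ when $\|q\|\ge b$. It follows that Lemma 4 applies on the set

$$\mathcal B=\{b/6\le L_b\le2Nb\}.$$

Let $Z$ be the increment of $L_b$ over $T=T(b)$ slots, and let $\theta=\gamma/(2N^2T)$. Then $|\theta Z|\le1/2$, and from any state of $\mathcal B$,

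$$\mathbb E\,e^{\theta Z}\le1-\theta\gamma T+\theta^2N^2T^2=1-\frac{\gamma^2}{4N^2}.$$

Consider the bounded function $\psi=\exp(\theta\min\{L_b,2Nb\})$. Its expected increment over $T$ slots is at most $-c\psi$ on $\mathcal B$, at most $0$ where $L_b>2Nb$, and at most $e^{1+\theta b/6}$ where $L_b<b/6$. Under $\pi$ the expected increment is zero, so

$$\mathbb E_\pi[\psi;\mathcal B]\le Ce^{\theta b/6}.$$

The set $\{b\le\|q\|\le2b\}$ lies in $\mathcal B$, and $\psi\ge e^{\theta b/3}$ on it. With $s(b)=be^{-\kappa f(b)}$, we conclude that

$$\pi(b\le\|q\|\le2b)\le Ce^{-\theta b/6}\le Ce^{-cs(b)}.$$

By (1), $s(2b)\ge\frac32s(b)$ for large $b$. Summing over $b,2b,4b,\dots$ gives $\Psi(b)\le Ce^{-cs(b)}$. ■

*Positive recurrence and the upper bounds in Theorem 1.* The route from $x$ through the empty schedule to any other schedule has drop $\tilde a\cdot x$. So every $\kappa$-trapped $x$ satisfies

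$$\tilde a\cdot x\ge\min\Big\{\kappa,\ \max_{y\in\mathcal M}\tilde a\cdot y\Big\}. \tag{5}$$

Let $\kappa>|\lambda|+\eta N$, and put $h=\max_y a\cdot y\ge1$. Since $a_i\le\tilde a_i\le a_i+\eta$, (5) gives

$$a\cdot x\ge\min\{\kappa-\eta N,\ (1-\eta N)h\}>a\cdot\lambda.$$

Hence the identity function is a $\kappa$-certificate.

For this certificate, $L=f(b)L_b$ does not depend on $b$. Lemma 4 with $b=\|q\|$ shows that, outside a finite set of states, $L$ has expected increment at most $-T(\|q\|)$ over $T(\|q\|)$ slots. The state-dependent Foster criterion [17] says that an irreducible chain is positive recurrent if a nonnegative function has this property and has finite expected increments on the finite set. Lemma 5 now gives $\overline\kappa\le|\lambda|+\eta N$. This argument does not use the assumption that $G$ has an edge, and it also covers a single link, for which irreducibility is immediate.

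Now let $G$ be complete and $0<\eta<\kappa<1$. By (5), a trapped schedule is a singleton $\{j\}$ with $a_j>\eta$. For $\phi(u)=\min\{u/\eta,1\}$, the sum in (3) is then at least $1-|\lambda|>0$. Thus $\overline\kappa\le\eta$.

### D. Lower bounds on the overflow probability

*The lower bound in Theorem 1.* Lemma 1 and (2) give $\Psi(b)\ge e^{-Cb}$, which settles the case $\eta=0$.

Let $\eta>0$, take adjacent links $i$ and $j$, and set $n=\lceil be^{-\eta f(b)}\rceil$. With probability at least $e^{-Cn}$, the chain moves from $o$ to the state with schedule $\{j\}$, $q_i=n$, and all other queues empty. Apply Lemma 2 with $I=\{j\}$, $k=1$, $w_0=\eta f(n)$, and $t=\lceil2b/\lambda_i\rceil$.

While $i$ is silent we have $q_i\ge n$, so the floor keeps the weight of $j$ at least $w_0$. By induction, $i$ is silent for all $t$ slots on $H$. Independently of $H$, it receives at least $b$ packets with probability tending to one. By (2),

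$$-\log\Psi(b)\le Cn+Cbe^{-\eta f(n)}+C\log b.$$

Since $n=b^{1-o(1)}$, (1) gives $\underline\kappa\ge\eta$. This completes the proof of Theorem 1. ■

*Proof of Theorem 2:* Write $\mu=\sum_{l=1}^r\theta_lI_l$ with $\theta_l>0$ and each $I_l$ $k$-blocking. Choose $\gamma>0$ with $\lambda_i-\mu_i\ge2\gamma$ for all $i$. Set $n=\lceil be^{-kf(b)}\rceil$, and use Lemma 1 to bring all queues to $2n$.

A *round* consists of the following events, for $l=1,\dots,r$ in turn. First, the schedule changes to $I_l$ with no change in the queues, as in Lemma 1. Then, over $\lfloor\theta_ln\rfloor$ slots, the event $H$ of Lemma 2 occurs with $w_0=f(n)$, and each link $i$ receives at least $\lambda_i\theta_ln-\gamma n/r$ packets. The requirement on arrivals is independent of $H$ and has probability tending to one.

Suppose that all queues are at least $2n$ at the start of a round. They are then at least $n$ during every holding period, so only links of $I_l$ are served in the $l$th period. Each queue grows during the round by at least $(\lambda_i-\gamma-\mu_i)n\ge\gamma n$.

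Level $b$ is therefore reached after $\lceil b/(\gamma n)\rceil=b^{o(1)}$ rounds, which take $O(b)$ slots. All queues are $O(b)$ during this time, so each round has conditional probability at least $\exp(-Cne^{-kf(n)}-C\log b)$. By (2),

$$-\log\Psi(b)\le Cn+Cbe^{-kf(n)}+b^{o(1)},$$

and (1) gives $\underline\kappa\ge k$. ■

Corollary 1 follows because $\log\Psi_2(b)/\log\Psi_1(b)=\exp(\kappa_1(b)f_1(b)-\kappa_2(b)f_2(b))$.

### E. Characterization of exponential tails

Here $\eta=0$ and $\lambda\in\Lambda$. Two lemmas connect the chain with paths. The first, proved in Appendix C, says that the chain follows a service step whenever the long and short queues are well separated.

**Lemma 6.** *For every $K\ge0$ and $\delta\in(0,1)$, there are positive integers $\ell\ge K/\delta$ and $K'>K+\ell$ with the following property. Suppose that no $q_i(0)$ lies in $(K,K')$ and that $S=\{i:q_i(0)\ge K'\}$ is nonempty. Then, with probability at least $1-\delta$, there is a schedule $I$ with $I\subseteq S\subseteq\mathcal N[I]$ and*

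$$|q_i(\ell)-q_i(0)-\ell d_i^I|\le2\delta\ell\quad\text{for all }i\in\mathcal N[I].$$

The second, proved in Appendix D, says that the chain can follow any path at an exponential rate controlled by its cost. Let $\xi_0=\frac12\min_i\min\{\lambda_i,1-\lambda_i\}$. A *tilted path* may also use service steps $z'=z+\tau(d^I+\xi)$, where $z$ and $\xi$ vanish outside $\mathcal N[I]$ and $\|\xi\|\le\xi_0$. Such a step costs $\tau\|\xi\|^2$.

**Lemma 7.** *There is a constant $C_1$ such that, if a tilted path of total cost $\chi$ leads from the origin to $z$, then*

$$\liminf_{n\to\infty}\frac1n\log\Psi(\lfloor n\|z\|\rfloor)\ge-C_1\chi.$$

*Proof of Theorem 3:*

*1) (c) implies (b).* Fix $0<\delta<1/(8C_0+4)$ and $M=\lceil N/\delta\rceil$. Put $K_0=0$, and let Lemma 6 produce $(\ell_j,K_{j+1})$ from $K_j$ for $0\le j<M$. Start the chain in the finite set $F=\{\|q\|\le K_M\}$, and let $\sigma$ be its return time to $F$.

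Call a time *$j$-clean* if no queue then lies in $(K_j,K_{j+1})$. For each $j$ and each offset $r\in\{1,\dots,\ell_j\}$, consider the consecutive windows of length $\ell_j$ that begin at time $r$ and end by time $t$. A window *fails* if the hypothesis of Lemma 6 holds at its start but the conclusion does not.

Given the past, each window fails with probability at most $\delta$. By a Chernoff bound, outside an event of probability $Ce^{-ct}$, at most $2\delta t/\ell_j$ windows fail for each of the finitely many pairs $(j,r)$. We show that this forces $\sigma\le t$ when $t$ is large.

Suppose that $\sigma>t$. Each time is unclean for at most $N$ values of $j$. Hence, for some $j$, at most $\delta t$ of the times $1,\dots,t$ are not $j$-clean. Write $\ell=\ell_j$. For some offset $r$, at most $\delta t/\ell$ window endpoints are unclean. Call a window *good* if both endpoints are clean and it does not fail. At most $4\delta t/\ell$ windows are not good.

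We build a path through the queue vectors at the window endpoints. It begins with a jump from the origin to $q(r)$, of bounded cost. It crosses each window that is not good by a jump of cost at most $\ell$. In a good window, $S$ is nonempty because the chain is outside $F$, and the path takes three steps.

- It jumps to the vector obtained by setting the coordinates outside $S$ to zero. This costs at most $K_j\le\delta\ell$.
- It takes a service step of duration $\ell$ with the schedule $I$ of Lemma 6. This is allowed because $I\subseteq S\subseteq\mathcal N[I]$ and $K_{j+1}>\ell$.
- It jumps to the true queue vector. On $\mathcal N[I]$ the discrepancy is at most $3\delta\ell$. Any other queue ends at most at $K_j+\ell<K_{j+1}$, and hence at most at $K_j$, because the endpoint is clean. So this jump costs at most $3\delta\ell$.

The path has cost at most $8\delta t+C$ and duration at least $(1-4\delta)t-C$. For large $t$ this contradicts (c).

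Thus $\mathbb P(\sigma>t)\le Ce^{-ct}$ from every state of $F$. The chain observed on $F$ is finite and irreducible, so the number of visits to $F$ needed to return to $o$ has a geometric tail. For small $\varepsilon>0$, the probability that more than $\varepsilon t$ visits are needed, and the probability that the first $\varepsilon t$ visits take more than $t$ slots, are both exponentially small in $t$. This proves (b).

*2) (b) implies (a).* Let $\tau_o$ be the return time to $o$. An excursion that reaches level $b$ lasts at least $b$ slots. The cycle formula for $\pi$ therefore gives $\Psi(b)\le\mathbb E_o[\tau_o;\tau_o\ge b]$.

*3) (a) implies (c).* By (a) and Lemma 7, there is $C_2$ such that every tilted path from the origin to a point $z$ satisfies

$$\|z\|\le C_2\cdot\text{cost}. \tag{6}$$

We claim that, for some $B\ge1$, every path that starts at norm $h>0$, has duration $Bh$, and costs at most $h/B$ ends at norm less than $h/2$.

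By scaling, take $h=1$, and suppose that a path violates the claim. Prefixing a jump from the origin and using (6), we see that all its points have norm at most $2C_2$. Put $R=4C_2$, and multiply each point reached at elapsed duration $s$ by $\zeta(s)=1+Rs/B$. The jumps now cost at most $(1+R)/B$ in total. A service step $z\to z'$ over $[s,s+\tau]$ becomes

$$\zeta(s+\tau)z'-\zeta(s)z=\zeta(s)\tau\,(d^I+\xi),\qquad \xi=\frac{Rz'}{B\zeta(s)}.$$

Here $\xi$ vanishes outside $\mathcal N[I]$ and $\|\xi\|\le2C_2R/B$. For large $B$ these are valid tilted steps, of total cost at most $(1+R)(2C_2R)^2/B$. Including the jump from the origin, the new path then costs at most $2$. It ends at norm at least $(1+R)/2>2C_2$, contradicting (6). This proves the claim.

Now take any path from the origin, and view it as a polygonal curve whose steps may be subdivided. By splitting it at its returns to the origin, we may assume that it does not return before its end. It begins with a jump, to some norm $h_0>0$.

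Cut the remainder into epochs. An epoch starting at norm $h_k$ ends when the norm falls to $h_k/2$, when its cost $c_k$ reaches $h_k/B$, or when the path ends. By the claim, its duration is at most $Bh_k$. Since $\|d^I\|\le1$, its final norm is at most $3Bh_k$. Thus, whenever there is a next epoch,

$$h_{k+1}\le h_k/2+3B^2c_k.$$

It follows that $\sum_kh_k\le2h_0+6B^2\sum_kc_k$. If there are infinitely many epochs, then $h_k\to0$, so they can accumulate only at the end of the path. The total duration is therefore at most $B\sum_kh_k$, which is at most $6B^3$ times the total cost. ■

### F. The threshold for regular graphs

*Proof of Theorem 4:* For (i), we use the square root of the usual quadratic function for maximal scheduling [18],

$$\mathcal L(z)=\Big(\sum_iz_i\sum_{j\in\mathcal N[i]}z_j\Big)^{1/2}.$$

On $\mathbb R_+^N$ we have $\|z\|\le\mathcal L(z)\le\sum_iz_i$. Each partial derivative is at most $N$, so a jump raises $\mathcal L$ by at most $N^2$ times its cost.

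During a service step, $\mathcal N[i]$ meets $I$ whenever $z_i>0$. The rate of change of $\mathcal L$ is therefore

$$\frac1{\mathcal L(z)}\sum_iz_i\sum_{j\in\mathcal N[i]}d_j^I\le-(1-\beta).$$

Hence $\lambda$ is maximal-stable, and Theorem 3 applies.

For (ii), the average of the $\Delta+1$ maximal schedules has all coordinates equal to $1/(\Delta+1)$. Apply Theorems 1 and 2.

For (iii), it suffices to give a $\kappa$-certificate for every $\kappa\in(1,5/4)$. Put $\theta=(\kappa-1)/(3\Delta)$ and

$$\phi_1(u)=u,\qquad\phi_2(u)=\min\{u/\theta,1\},\qquad\phi=(\phi_1+\phi_2)/2.$$

Let $x$ be $\kappa$-trapped at $a$, and define

$$s_i^{(l)}=\sum_{j\in x\cap\mathcal N[i]}\phi_l(a_j)-\phi_l(a_i),\qquad l=1,2.$$

If $s_i^{(1)}<0$, then switching off the active neighbors of $i$ and switching on $i$ would increase the weight with drop less than $1$. So $s_i^{(1)}\ge0$. Since $\phi_2$ is nondecreasing and subadditive, $s_i^{(2)}\ge0$ too.

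We claim that $\sum_i(s_i^{(1)}+s_i^{(2)})\ge1/4$. Suppose not. Then $s_i^{(2)}<1$, so each set $x\cap\mathcal N[i]$ contains at most one link of weight at least $\theta$. Applying this to a link with $a_i=1$, we find $j\in x$ with $a_j\ge1-\Delta\theta\geq\theta$.

Take two neighbors $i,i'$ of $j$. They are not adjacent, because $G$ is triangle-free. Both have weight greater than $a_j-1/4$, because $s_i^{(1)},s_{i'}^{(1)}<1/4$. Their active neighbors are $j$ and at most $2\Delta$ links of weight less than $\theta$. Switch all of these off, and switch on $i$ and $i'$. The drop is at most $1+2\Delta\theta<\kappa$, and the gain in weight is at least

$$a_j-\tfrac12-2\Delta\theta\ge\tfrac12-3\Delta\theta>0.$$

This is impossible for a trapped schedule, which proves the claim.

Each link lies in exactly $\Delta+1$ of the sets $\mathcal N[i]$. The claim therefore says that $\sum_i\phi(a_i)((\Delta+1)x_i-1)\ge1/8$, and so

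$$\sum_i\phi(a_i)(x_i-\lambda_i)\ge\frac{1/8-N(\beta-1)}{\Delta+1}>0.$$

Lemma 5 gives $\overline\kappa\le1$. ■

## V. Examples

*1) Tori and rings.* Let the conflict graph be the $n\times n$ torus with $10\mid n$. The sets $\{(u,v):u+2v\equiv r \pmod 5\}$ partition it into five maximal schedules, and equal rates lie in $\Lambda$ exactly when they are below $1/2$. By Theorem 4, the algorithm without the floor loses its exponential tail at 40% of capacity, for every admissible $f$. For a ring whose length is divisible by six, the threshold is at two thirds of capacity.

*2) Sharpness of the upper bound.* Let $\eta=0$, and let the links be the cells of an array with $r$ rows and $k+1<r$ columns. Two cells conflict if they share neither a row nor a column. The columns are schedules, so equal rates below $1/(k+1)$ lie in $\Lambda$. The rows are $k$-blocking schedules, and their average is the constant vector $1/r$. For equal rates slightly above $1/r$,

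$$k\le\underline\kappa\le\overline\kappa\le|\lambda|,$$

with $|\lambda|$ arbitrarily close to $k+1$. The coefficient of $|\lambda|$ in Theorem 1 therefore cannot be lowered. Taking $r$ large shows that heavy tails can occur without the floor at an arbitrarily small fraction of capacity.

*3) The network simulated in [1].* Number the 24 links of the $4\times4$ grid from left to right and top to bottom, alternating three horizontal and four vertical links. Links conflict if they share a node. The rates in [1] are $\rho\lambda^*$, where $\lambda^*$ equals $0.4$ on $\{1,3,22,24\}$, $0.6$ on $\{4,7,18,21\}$, $0.3$ on $\{2,5,6,12,13,19,20,23\}$, and $0.2$ elsewhere. The following schedules are maximal.

| Schedule | Coefficient |
|---|---|
| $\{3,4,9,16,21,22\}$ | $0.16$ |
| $\{3,4,12,13,21,22\}$ | $0.24$ |
| $\{1,6,11,14,19,24\}$ | $0.16$ |
| $\{2,4,10,15,21,23\}$ | $0.24$ |
| $\{1,3,8,10,15,17,22,24\}$ | $0.04$ |
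| $\{4,5,6,7,18,19,20,21\}$ | $0.16$ |

Averaging this convex combination with its left-right mirror image gives exactly $0.8\lambda^*$. So for $0.8<\rho<1$, Corollary 1 applies even without the floor. At $\rho=0.82$ and $\rho=0.85$, the weight $\log/\log\log$ gave much shorter average queues than $\log\log$ in [1]. At the same loads, it has the larger overflow probability for all sufficiently large $b$.

## VI. Conclusions

Faster weight functions help CSMA to keep good schedules, but they also make it more likely that a bad schedule persists. With the floor, or under the hypothesis of Theorem 2, the resulting overflow probability is $\exp(-b^{1-\Theta(1/g(b))})$. Without the floor, the algorithm has exponential tails exactly where worst-case maximal scheduling is stable in the fluid model of Section III-C.

These results are asymptotic in $b$ for a fixed network, and they do not estimate the buffer size at which the ranking of two weight functions reverses. We have identified $\lim\kappa(b)$ only when the tail is exponential and in the special cases of Theorems 1 and 4. Whether this limit exists for every network remains open.

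## APPENDIX A

*Proof of Lemma 1:* We prescribe, slot by slot, a singleton decision schedule, the outcome of the update, and all arrivals. Switching on an unblocked link, or keeping an active link on, then has probability at least $c$. Switching a link off has probability at least $ce^{-w}$, where $w$ is its weight.

Under any schedule, the arrivals can be chosen to leave all queues unchanged. So any schedule can be replaced by any other in at most $2N$ slots without changing the queues. To lower $q_i$ by one per slot, hold the schedule $\{i\}$ and give $i$ no arrivals. To raise $q_i$ by one per slot, hold a schedule $\{j\}$ with $j\ne i$ and give $i$ an arrival in every slot.

Treat the coordinates in turn, keeping the others fixed, and finally change the schedule to $x'$. This uses at most $N+1$ changes of schedule, and all weights stay at most $f(\max\{\|q\|,\|q'\|\})$. ■

*Proof of Lemma 2:* For $i\in I$, let $Y_i(s)=1$ if $i$ belonged to a decision schedule in some slot among $1,\dots,s$ and its coin in the last such slot exceeded $p(w_0)$. Otherwise let $Y_i(s)=0$. Set

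$$H=\Big\{\sum_{i\in I}Y_i(s)<k\ \text{ for }s=1,\dots,t\Big\}.$$

Given the decision schedules, each of these $t$ conditions is a decreasing event in the coins and has probability at least $1-2^Ne^{-kw_0}\ge1/2$. Decreasing events of independent variables are positively correlated, by Harris's inequality [14]. The conditional probability of $H$ is thus at least $(1-2^Ne^{-kw_0})^t\ge\exp(-2^{N+1}te^{-kw_0})$.

On $H$, while the weights on $I$ are at least $w_0$, we show by induction that $\mathcal N[I]\setminus I$ is silent and that every $i\in I$ with $Y_i(s)=0$ is active. If this holds in slot $s$, fewer than $k$ links of $I$ are off. Every link of $\mathcal N[I]\setminus I$ then has an active neighbor and stays silent in slot $s+1$. A link of $I$ updated in slot $s+1$ is unblocked, so it is active if its coin is at most $p(w_0)$. ■

## APPENDIX B

*Proof of Lemma 3:* Let $P_w$ be the transition matrix of the schedules with the weights frozen at $w$. Given the decision schedule, an update resamples its links from the conditional law of the measure proportional to $e^{w\cdot z}$. Hence

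$$Q(z,z')=e^{w\cdot z}P_w(z,z')$$

is symmetric. If $z'$ is obtained from $z$ by adding one link, then $Q(z,z')\ge\frac\alpha2e^{w\cdot z}$. Every consecutive pair on the route therefore has $Q\ge\frac\alpha2e^{w\cdot x-D}$.

Changing a weight by at most $\omega$ changes $p$ and $1-p$ by a factor of at most $e^\omega$. So, whatever the past, the transition probabilities of the schedule are within a factor $K=e^{N\omega}$ of $P_w$. Put

$$u(z)=\nu(z)e^{-w\cdot z},\qquad J(z,z')=\frac1T\sum_{t=1}^T\mathbb P(X(t)=z,\ X(t+1)=z').$$

Then

$$K^{-1}u(z)Q(z,z')\le J(z,z')\le Ku(z)Q(z,z'). \tag{7}$$

For any $\mathcal A\subseteq\mathcal M$, the numbers of exits from and entries into $\mathcal A$ differ by at most one. Hence

$$\sum_{z\in\mathcal A,\ z'\notin\mathcal A}\big(J(z,z')-J(z',z)\big)\le\frac1T. \tag{8}$$

We may assume that $u(x)>0$. Let $\Gamma=2K^2$ and $r=|\mathcal M|$. The $r$ disjoint intervals $[u(x)\Gamma^{-j-1},u(x)\Gamma^{-j})$, $0\le j<r$, contain at most $r-1$ values of $u$ between them. So one of them, say $[u_*/\Gamma,u_*)$, contains none. Let $\mathcal A=\{z:u(z)\ge u_*\}$, which contains $x$.

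If $y\in\mathcal A$, then $u_*\le u(y)\le e^{-w\cdot y}$.

If $y\notin\mathcal A$, the route has a step leaving $\mathcal A$. By (7), every term in (8) is at least

$$\Big(\frac{u_*}K-\frac{Ku_*}\Gamma\Big)Q(z,z')=\frac{u_*}{2K}Q(z,z')\ge0.$$

Keeping only the term for that step gives $u_*\le4Ke^{D-w\cdot x}/(\alpha T)$.

In both cases the lemma follows from $\nu(x)\le\Gamma^ru_*e^{w\cdot x}$. ■

## APPENDIX C

*Proof of Lemma 6:* Call a schedule $x$ *settled* if $S\subseteq\mathcal N[x\cap S]$. From any schedule, a settled one is reached in at most $N$ single-link updates, by switching off the active links outside $S$ and then switching on links of $S$ greedily.

During the first $\ell$ slots, links outside $S$ have weight at most $f(K+\ell)$. Whatever the past, this sequence of updates therefore has probability at least $ce^{-Nf(K+\ell)}$. This bound is $\ell^{-o(1)}$ as $\ell\to\infty$ and does not involve $K'$. So we can choose $\ell\ge K/\delta$ such that each of the following has probability at least $1-\delta/3$:

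- a settled schedule occurs by slot $\delta\ell$;
- the number of arrivals at each link $i$ in $\ell$ slots is within $\delta\ell$ of $\lambda_i\ell$.

Next choose $K'>K+\ell$ with $N\ell e^{-f(K'-\ell)}\le\delta/3$. With probability at least $1-\delta/3$, no link of $S$ switches off in the first $\ell$ slots.

Suppose that all three events occur, and let $I$ be the intersection of $S$ with the first settled schedule. From that slot until slot $\ell$, the links of $I$ are active and nonempty, and their neighbors are silent. The stated estimate follows. ■

## APPENDIX D

*Proof of Lemma 7:* Consider one step $z\to z'$ of cost $\chi'$. We show that the chain moves from $(\lfloor nz\rfloor,\emptyset)$ to $(\lfloor nz'\rfloor,\emptyset)$ within $O(n)$ slots with probability at least $\exp(-C_1\chi'n-o(n))$. The lemma then follows from the strong Markov property and (2). For a jump, this is Lemma 1.

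For a service step with parameters $(I,\tau,\xi)$, first change the schedule to $I$. By Lemma 1 this has probability $e^{-o(n)}$. Then run the chain for $t=\lfloor n\tau-n^{3/4}\rfloor$ slots, and consider three events.

Let $E_1$ be the event that, for all $i\in\mathcal N[I]$ and $s\le t$, the number of arrivals at $i$ in the first $s$ slots is within $n^{2/3}$ of $(\lambda_i+\xi_i)s$. Under the arrival rates $\lambda+\xi$, its probability tends to one by Kolmogorov's inequality. The relative entropy of a Bernoulli$(\lambda_i+\xi_i)$ law with respect to a Bernoulli$(\lambda_i)$ law is at most $\xi_i^2/(\lambda_i(1-\lambda_i))$. A change of measure therefore gives

$$\mathbb P(E_1)\ge\exp(-Cn\tau\|\xi\|^2-o(n)),$$

with $C$ depending only on $\lambda$.

On $E_1$, for $i\in I$, $s\le t$, and large $n$,

$$q_i(s)\ge nz_i'+\xi_0n^{3/4}-n^{2/3}-1\ge\sqrt n.$$

Let $H$ be the event of Lemma 2 with $k=1$ and $w_0=f(\sqrt n)$. Since $w_0\to\infty$, its probability given the decision schedules is at least $e^{-o(n)}$. On $E_1\cap H$, the links of $I$ are active and their neighbors are silent for all $t$ slots.

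On the same event, the links outside $\mathcal N[I]$, if there are any, evolve exactly as the algorithm on the induced subgraph. That copy starts from its empty state and is driven by its own arrivals and coins and by the restricted decision schedules. Its rates lie in its capacity region, so it is positive recurrent by Section IV-C. Hence the event $E_2$ that its queues are at most $\sqrt n$ at time $t$ has probability tending to one.

Given the decision schedules, $E_1$, $H$, and $E_2$ are independent, and $E_1$ does not depend on those schedules. Their intersection thus has probability at least $\mathbb P(E_1)e^{-o(n)}$. On it, $q(t)=nz'+o(n)$. A last application of Lemma 1 reaches $(\lfloor nz'\rfloor,\emptyset)$ with probability $e^{-o(n)}$. ■
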